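# Limits of the Preemptive Relaxation for Average Completion Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive scheduling on one machine with release dates to minimize average (unweighted) completion time. Chekuri, Motwani, Natarajan and Stein showed that the optimum is within $e/(e-1)\approx1.582$ of the preemptive optimum, and this factor is best possible for weighted jobs. We ask how far it can be lowered without weights. A five-job example shows that it cannot go below $167/120\approx1.3917$, improving the lower bound $18/13\approx1.3846$. This value is exact when the preemptive schedule interrupts only one job. For arbitrary instances we give an $O(n\log n)$ algorithm within $3/2$ of the preemptive optimum, which separates the weighted and unweighted problems. The worst-case ratio between these two bounds remains open.

We also obtain two pairs of matching bounds. For every integer $s\ge0$, the best factor within which each $k$th completion can be kept of the $(k+s)$th preemptive completion is exactly $1+1/(s+1)$. The worst-case additive loss from forbidding preemption is of order $\sqrt{ZM}$, where $Z$ and $M$ are the total completion time and makespan of the optimal preemptive schedule.

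## 1 Introduction

We study how well the preemptive relaxation bounds the *average completion time* of a non-preemptive schedule on one machine. There are $n$ jobs, and job $j$ has a processing time $p_j>0$ and a release date $r_j\ge0$. Let OPT be the least total completion time of a non-preemptive schedule. With preemption, the shortest remaining processing time (SRPT) rule is optimal. In fact it minimizes the $k$th completion time for all $k$ at once [8]. Let $c_1\le\dots\le c_n$ be its completion times, and put $Z=\sum_kc_k$ and $M=c_n$. The *gap* of the relaxation, also called the power of preemption, is the supremum of $\mathrm{OPT}/Z$.

Phillips, Stein and Wein [7] proved that the gap is at most 2. Chekuri, Motwani, Natarajan and Stein [3] lowered this to $e/(e-1)$ with the algorithm Best-$\alpha$, which orders jobs by the time at which an $\alpha$-fraction of each has been processed. The problem has since been given an approximation scheme [1], but that does not tell us how good the SRPT bound is. The gap limits every analysis that compares a schedule with SRPT. We now describe our results and the work closest to them.

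**The Gap of the Relaxation.** The analysis of Best-$\alpha$ is tight [10], and Epstein and Levin [4] showed that for *weighted* completion time the gap is exactly $e/(e-1)$. Without weights, the best bounds we know of are $e/(e-1)$ from above and $18/13$ from below. The latter is usually credited to Lai (see [6, 7]). We improve both:

$$\frac{167}{120}\ \le\ \sup\frac{\mathrm{OPT}}{Z}\ \le\ \frac32 .$$

The lower bound is Theorem 1. Theorem 2 shows that any better example must preempt at least two different jobs. The upper bound is Theorem 6. It holds simultaneously for the sum of the first $K$ completion times, for every $K$. In that stronger form $3/2$ cannot be replaced by $1.458$ (Theorem 7).

Our algorithm is a relative of the on-line algorithms with restarts of van Stee and La Poutré [9] and of Amouzandeh and van Stee [2]. From them we take the idea that a job should yield to a shorter one only if it would otherwise delay that job by a fixed factor. Their competitive ratios, $3/2$ and $1.4568$, refer to the off-line optimum with restarts, which is OPT. As stated, they do not bound the gap.

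**Rank-by-Rank Bounds.** The conversion of [7] at most doubles every completion time. Suppose that we compare the $k$th non-preemptive completion with $c_{k+s}$ instead of $c_k$. We show that the best possible factor becomes exactly $1+1/(s+1)$ (Theorems 3 and 4). The lower bound applies to all schedules, however they are computed.

**The Additive Gap.** We deduce that $\mathrm{OPT}-Z\le\sqrt{8ZM}$, and we give instances on which this is tight up to a constant factor (Theorem 5). Thus the relaxation can be far from optimal only when $Z/M$ is small. The instances use a dense stream of tiny jobs, a device familiar from lower bounds for flow time [5].

We write $p(T)$ for the total processing time of a set $T$. Our examples use jobs of length 0, which a non-preemptive schedule may not place strictly inside another job. Giving them length $\epsilon$ changes each completion time by at most $n\epsilon$, both under a fixed order and in the preemptive schedules we exhibit. The stated ratios are therefore approached with positive lengths.

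## 2 Schedules with One Preempted Job

The ratio $18/13$ arises from a job of length 6 released at time 0 and two jobs of length 0 released at times 2 and 5. We do better by placing another job behind the long one. This doubles the cost of waiting. The new job is just long enough that running it before the long job saves nothing.

**Theorem 1** *The gap is at least $167/120$.*

**Proof:** Job $A$ has length 60 and is released at 0. Job $B$ has length 34 and is released at 60. Three jobs of length 0 are released at 12, 27 and 47. SRPT preempts only $A$, and
$$Z=12+27+47+60+94=240.$$

If a non-preemptive schedule runs $B$ before $A$, it costs at least $12+27+47+94+154=334$. Otherwise let $A$ start at $\sigma$. Then $B$ ends no earlier than $\sigma+94$, and each short job released after $\sigma$ ends no earlier than $\sigma+60$. The resulting lower bound increases with $\sigma$ between consecutive release dates of short jobs, and after the last one. So four values of $\sigma$ suffice.

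| $\sigma$ | short jobs | $A$ | $B$ | total |
|---|---|---|---|---|
| 0 | 60, 60, 60 | 60 | 94 | 334 |
| 12 | 12, 72, 72 | 72 | 106 | 334 |
| 27 | 12, 27, 87 | 87 | 121 | 334 |
| 47 | 12, 27, 47 | 107 | 141 | 334 |

Hence $\mathrm{OPT}/Z=334/240=167/120$. □

We next show that this example is the worst of its kind. Let $P$ be a schedule in which every job except $A$ runs in one piece. Give *rank* $N$ to the $N$th job from the end in order of completion, and let $\tau_N$ be its completion time, with $\tau_N=0$ for $N>n$. Put $\Delta_N=\tau_N-\tau_{N+1}$. The cost of $P$ is $\sum_NN\Delta_N$. Let $W$ be the rank of $A$.

**Lemma 1** *For every integer $R\ge1$ there is a non-preemptive schedule whose cost exceeds that of $P$ by at most*
$$\sum_{N\ge W}\Delta_N\bigl(R-N\cdot\mathbf 1[R\ge N]\bigr)+\sum_{N<W}\Delta_N\cdot\mathbf 1[R\le N].$$

**Proof:** Let $a_N\le\Delta_N$ be the amount of $A$ processed in $[\tau_{N+1},\tau_N]$. It is zero for $N<W$.

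If $R<W$, remove $A$, run it from time $\tau_R$, and delay the last $R-1$ jobs by $p_A$. The cost grows by $Rp_A+\tau_R-\tau_W$. This is within the bound, since $p_A\le\sum_{N\ge W}\Delta_N$.

If $R\ge W$, let $\sigma$ be the later of $\tau_{R+1}$ and the time at which $P$ first runs $A$. No other job is in progress at $\sigma$. Keep the jobs that end by $\sigma$ in place, start $A$ at $\sigma$, and then run the rest in their old order as early as possible.

Let $u=\sum_{N>R}a_N$ be the amount of $A$ that $P$ runs before $\sigma$, and let $q_i=\sum_{N<i}a_N$ be the amount it runs after $\tau_i$. We claim that a moved job of rank $i$, including $A$, now ends by $\tau_i+u+q_i$. If the machine is busy from $\sigma$ until that job ends, this holds because $P$ does all but $u+q_i$ of the same work within $[\sigma,\tau_i]$. Otherwise its busy period starts at a release date and does not contain $A$, so the job ends by $\tau_i$.

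Every moved job has rank at most $R$, so the cost grows by at most
$$Ru+\sum_{i\le R}q_i=\sum_{N>R}Ra_N+\sum_{N\le R}(R-N)a_N .$$
All coefficients are nonnegative, and the lemma follows from $a_N\le\Delta_N$. □

**Theorem 2** *If a schedule $P$ preempts only one job, any number of times, then some non-preemptive schedule costs at most $167/120$ times as much. If that job is the last to complete, the factor is at most $18/13$. Both factors are best possible.*

**Proof:** Choose $R$ at random in Lemma 1. The expected coefficient of $\Delta_N$ is $E[R]-N\Pr[R\ge N]$ for $N\ge W$, and $\Pr[R\le N]$ for $N<W$.

If $W\ge2$, take $R=1,\dots,5$ with probabilities $(47,40,20,12,1)/120$, so that $E[R]=2$. The first expression equals $47N/120$ for $N=2,\dots,5$, and equals $2<47N/120$ for $N\ge6$. The second is $47/120$ for $N=1$, is $87/120$ for $N=2$, and is at most 1 afterwards. So every coefficient is at most $47N/120$.

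If $W=1$, take $R=1,2,3$ with probabilities $(9,3,1)/13$, so that $E[R]=18/13$. The coefficient is $5N/13$ for $N\le3$, and $18/13<5N/13$ for $N\ge4$.

The two examples above show tightness. □

## 3 A Look-Ahead Algorithm

When several jobs are preempted, their insertions interfere with one another. For general instances we therefore use a greedy rule, and the preemptive schedule enters only in its analysis.

### 3.1 Algorithm Look-Ahead-$\delta$

Fix $\delta\in(0,1]$ and let $\rho=1+\delta$. The *index* of job $j$ at time $t$ is
$$I_j(t)=\max\{\,t+p_j,\ \ r_j+p_j,\ \ \rho r_j+\delta p_j\,\}.$$
The first two terms give the earliest time at which $j$ can end. The third is the latest time at which it can start and still end by $\rho(r_j+p_j)$.

Put $f_0=0$. In step $i=1,\dots,n$, the algorithm picks an unscheduled job $h_i$ minimizing $I_j(f_{i-1})$. It runs this job as early as possible, ending at $f_i=\max\{f_{i-1},r_{h_i}\}+p_{h_i}$. The step *waits* if $r_{h_i}>f_{i-1}$. Let $\kappa_i$ be the minimum index in step $i$. Then $f_i\le\kappa_i$ and $\kappa_1\le\dots\le\kappa_n$.

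Each index is constant until $t$ reaches a known threshold, and equals $t+p_j$ from then on. Two priority queues therefore implement the algorithm in $O(n\log n)$ time.

**Definition 1** *For a* level *$y\ge0$, let $S(y)$ be the set of jobs that SRPT completes by time $y/\rho$, and let $m(y)$ be the number of steps with $\kappa_i\le y$. Let $i(y)$ be the last waiting step among the first $m(y)$, or 0 if there is none. A set $T\subseteq S(y)\setminus\{h_1,\dots,h_i\}$* fits after step *$i$ if $f_i+p(T)\le y$.*

By the *first job* of a nonempty set we mean one with the smallest release date. SRPT cannot begin work on the set before that date, which gives the following.

**Fact 1** *If $g$ is the first job of $T\subseteq S(y)$, then $\rho\,(r_g+p(T))\le y$.*

As long as it does not wait, the algorithm keeps pace with any set that fits.

**Lemma 2** *If $i(y)\le i\le m(y)$ and $T$ fits after step $i$, then $m(y)\ge i+|T|$.*

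**Proof:** We use induction on $|T|$, the empty case being trivial. Let $g$ be the first job of $T$. Since $T$ fits, Fact 1 gives
$$I_g(f_i)+p(T\setminus\{g\})\le y. \tag{1}$$
Hence $\kappa_{i+1}\le y$. Step $i+1$ does not wait, because $i(y)<i+1\le m(y)$. If $h_{i+1}\in T$, then $T\setminus\{h_{i+1}\}$ fits after step $i+1$. Otherwise $T\setminus\{g\}$ does, by (1) and $f_{i+1}\le\kappa_{i+1}\le I_g(f_i)$. □

After a waiting step, a set can fail to fit only if it contains a long job.

**Lemma 3** *Let $i\le m(y)$ be a waiting step, and suppose that $T\subseteq S(y)\setminus\{h_1,\dots,h_i\}$ does not fit after it. Then $T$ is nonempty, and its first job $g$ satisfies*
$$\max\{f_{i-1},r_g\}+p_g\ge\kappa_i\qquad\text{and}\qquad p_g\ge\delta f_i .$$

**Proof:** The empty set fits, since $f_i\le\kappa_i\le y$. By Fact 1, $\rho(r_g+p(T))\le y<f_i+p(T)$, so
$$\rho r_g+\delta p_g<f_i\le\kappa_i .$$
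As $I_g(f_{i-1})\ge\kappa_i$, the first inequality of the lemma follows.

Let $b=r_{h_i}>f_{i-1}$. Then $\kappa_i\ge\rho b+\delta p_{h_i}=b+\delta f_i$. If $r_g\le b$, we get $p_g\ge\kappa_i-b\ge\delta f_i$. If $r_g>b$, we get $r_g+p_g\ge f_i>\rho r_g+\delta p_g$, and hence $p_g>\delta(r_g+p_g)\ge\delta f_i$. □

### 3.2 Tight rank-by-rank bounds

**Theorem 3** *Let $s\ge0$ be an integer and $\delta=1/(s+1)$. Then* Look-Ahead-$\delta$ *has $m(y)\ge|S(y)|-s$ at every level. Consequently*
$$f_k\le\Bigl(1+\frac1{s+1}\Bigr)c_{k+s}\qquad\text{for }1\le k\le n-s .$$

**Proof:** Let $i=i(y)$ and $T=S(y)\setminus\{h_1,\dots,h_i\}$. We prove the stronger inequality
$$m(y)\ge i+|T|-s. \tag{2}$$
If $i=0$, then $T$ fits and Lemma 2 applies. Otherwise, repeatedly delete the first job of the set until it fits. By Lemma 3 each deleted job has length at least $\delta f_i$.

Suppose that the set $T'$ left after $s$ deletions still does not fit. Then $p(T')\ge\delta f_i$, and
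$$f_i+p(T')>y\ge\rho\,p(T)\ge\rho\,p(T')+\rho s\delta f_i .$$
This gives $f_i>\delta(\delta+\rho s)f_i=f_i$, which is impossible. So at most $s$ jobs are deleted, and Lemma 2 gives (2).

At the level $y=\rho c_{k+s}$ we obtain $m(y)\ge k$, so $f_k\le\kappa_k\le y$. □

**Theorem 4** *For every integer $s\ge0$ and every $\lambda<1+1/(s+1)$, there is an instance on which no non-preemptive schedule has its $k$th completion by time $\lambda c_{k+s}$ for all $k\le n-s$.*

**Proof:** We may assume $\lambda\ge1$. Put $L=s+1$ and let $N$ be a large integer. Release $L$ unit jobs at time 0, and one job of length 0 at each of the times $1/N,2/N,\dots,L$. Then $c_n=L$, and $c_k\le k/N$ for $k\le NL$.

Suppose that a schedule meets all the bounds. It completes $n-s=NL+1$ jobs by time $\lambda L$, so its first unit job starts at some time $\sigma\le\lambda L-1<L$. Let $k=\lfloor N\sigma\rfloor+1$. Only $k-1$ short jobs are released by $\sigma$, so the $k$th completion occurs at time $\sigma+1$ or later.

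If $N$ is large enough in terms of $\lambda$ and $s$, then $k+s\le N\sigma+L\le NL$. Therefore $\sigma+1\le\lambda c_{k+s}\le\lambda(\sigma+L/N)$, and so
$$1\le(\lambda-1)L+\lambda L/N .$$
This fails for large $N$, because $(\lambda-1)L<1$. □

### 3.3 The additive gap

**Theorem 5** *Every instance has $\mathrm{OPT}-Z\le\sqrt{8ZM}$. There are instances with $Z/M$ arbitrarily large and $\mathrm{OPT}-Z\ge\frac14\sqrt{ZM}$.*

**Proof:** The algorithm finishes by time $\max_jr_j+\sum_jp_j\le2M$. Use this bound for the last $s$ jobs and Theorem 3 for the others. The cost is at most $Z+Z/(s+1)+2sM$, and $s=\lfloor\sqrt{Z/(2M)}\rfloor$ gives the upper bound.

For the lower bound, let $K\ge2$ and $N=2K+1$. Release $K$ unit jobs at time 0, and one job of length 0 at each of the times $1/N,2/N,\dots,2K$. SRPT completes the unit jobs at $1,\dots,K$ and the others on release. Thus $M=2K$ and
$$4K^3<Z=\tfrac12K(K+1)+K(2KN+1)<8K^3 .$$

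In a non-preemptive schedule, the $a$th unit job ends no earlier than time $a$. If it starts after $2K-1$, it ends at least $K$ later than that. If it starts at $\sigma\le2K-1$, it delays the $N$ short jobs released in $(\sigma,\sigma+1]$ by at least $(0+1+\dots+(N-1))/N=K$ in total. These losses concern different jobs for different $a$. Hence $\mathrm{OPT}-Z\ge K^2>\frac14\sqrt{ZM}$, while $Z/M>2K^2$. □

## 4 A 3/2 Bound for Arbitrary Instances

Throughout this section $\delta=1/2$ and $\rho=3/2$. Call a level $y$ *lost* if $m(y)<|S(y)|$. By Theorem 3 the shortfall is then exactly one job, so $\sum_k\kappa_k$ exceeds $\frac32Z$ by at most the measure of the lost levels. On the other hand, a waiting step can finish its job before $\kappa_i$. We show that these savings pay for all lost levels.

### 4.1 Lost levels

We use $\alpha$-points as in [3, 7], with $\alpha=1/3$.

**Definition 2** *Let $G(y)\supseteq S(y)$ be the set of jobs of which SRPT has processed at least one third by time $2y/3$. The jobs in $G(y)\setminus S(y)$ are* spare *at level $y$. Let $\varphi(y)=y-p(S(y))$.*

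Since $2y/3\ge p(S(y))+\frac13p(G(y)\setminus S(y))$, we have
$$\varphi(y)\ge y/3\qquad\text{and}\qquad\varphi(y)\ge p(G(y))/2 . \tag{3}$$

**Lemma 4** *If $y<y'$ and no job of $X=S(y')\setminus S(y)$ is spare at $y$, then $\varphi(y)<\varphi(y')$.*

**Proof:** This is clear if $X$ is empty. Otherwise SRPT processes more than two thirds of each job of $X$ between the times $2y/3$ and $2y'/3$. Hence $p(X)<y'-y$. □

The function $\varphi$ is a translation on each of finitely many intervals. It therefore preserves measure on any set where it is strictly increasing.

A spare job lets us gain one completion in Lemma 2.

**Lemma 5** *Let $i(y)\le i\le m(y)$ and $y<3f_i$. Suppose that $T\subseteq S(y)$ and a spare job $j$ are unscheduled after step $i$, with $p_j\le f_i$ and $f_i+p(T)+p_j\le y$. Then $m(y)\ge i+|T|+1$.*

**Proof:** Put $t=f_i$. Every job $x\in T\cup\{j\}$ has $\min\{r_x,p_x\}\le t$. For $x\in T$ this follows from $r_x+p_x\le2y/3<2t$. So either $r_x\le t$ or $p_x\le r_x$, and the middle term of the index is redundant:
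$$I_x(t)=\max\{t+p_x,\ (3r_x+p_x)/2\}.$$
Since $j$ is spare, $r_j+p_j/3\le2y/3$, and so $I_j(t)\le y$. Thus $m(y)\ge i+1$, and step $i+1$ does not wait.

We use induction on $|T|$, having just settled the empty case. If $h_{i+1}=j$, apply Lemma 2 to $T$. If $h_{i+1}\in T$, apply induction to $T\setminus\{h_{i+1}\}$. Otherwise let $g$ be the first job of $T$, so that $f_{i+1}\le I_g(t)$. There are two cases.

1. If $f_{i+1}\le t+p_g$, apply induction to $T\setminus\{g\}$.
2. If $f_{i+1}\le(3r_g+p_g)/2$, then $f_{i+1}+p(T)\le\frac32(r_g+p(T))\le y$. All of $T$ fits after step $i+1$, and Lemma 2 applies. □

**Definition 3** *For a waiting step $i$, let $b_i=r_{h_i}$ and $d_i=b_i-f_{i-1}$. Let $U_i\le b_i$ be the algorithm's total idle time before $b_i$, and put*
$$\ell_i=\min\{b_i,\ f_i/2+d_i\}.$$
*The step is* short *if $f_i<2b_i$.*

Note that $b_i/2\le\ell_i\le b_i$. A short step has $\kappa_i=b_i+f_i/2$, so its saving is
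$$\kappa_i-f_i=(\ell_i-f_i/2)+(b_i-\ell_i). \tag{4}$$
Both terms are nonnegative. The first will pay for lost levels without a spare job, and the second for the others.

**Lemma 6** *Let $y$ be lost and $i=i(y)$. Then $i\ge1$, and:*

*(a) $h_1,\dots,h_i\in S(y)$ and $\varphi(y)<U_i$;*

*(b) $\frac32f_i\le y<3b_i$, so step $i$ is short;*

*(c) $S(y)$ contains a job of length at least $\ell_i$;*

*(d) every spare job $j$ satisfies $\varphi(y)<b_i-\ell_i+\min\{p_j,\ell_i\}$.*

**Proof:** Let $T=S(y)\setminus\{h_1,\dots,h_i\}$. By Lemma 2, $T$ does not fit after step $i$, so $i\ge1$. If one of $h_1,\dots,h_i$ were outside $S(y)$, then (2) with $s=1$ would give $m(y)\ge|S(y)|$. Hence all of them lie in $S(y)$, and
$$y<f_i+p(T)=U_i+p(S(y)). \tag{5}$$
This proves (a).

SRPT cannot complete $h_i$ before $b_i+p_{h_i}=f_i$, so $y\ge\frac32f_i$. Also $y/3\le\varphi(y)<b_i$. This proves (b).

Let $g$ be the first job of $T$. Lemma 3 gives $\max\{f_{i-1},r_g\}+p_g\ge b_i+f_i/2$. By Fact 1, (5) and (b),
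$$r_g\le2y/3-p(T)<f_i-y/3\le f_i/2 .$$
So $p_g\ge d_i+f_i/2$ if $r_g\le f_{i-1}$, and $p_g>b_i$ otherwise. This proves (c).

If $p_j\ge\ell_i$, then (d) follows from (a). Suppose that $p_j<\ell_i$ and (d) fails. Then
$$f_i+p(T\setminus\{g\})+p_j\le U_i+y-\varphi(y)-\ell_i+p_j\le y .$$
By (a), $j$ is unscheduled after step $i$. Moreover $p_j\le f_i$ and $y<3f_i$. Lemma 5, applied to $T\setminus\{g\}$, gives $m(y)\ge i+|T|=|S(y)|$, a contradiction. □

### 4.2 Charging lost levels to waiting steps

A lost level $y$ that has a spare job is charged to step $i(y)$. A lost level with no spare job is charged to the waiting step $i$ with
$$U_i-d_i\le\varphi(y)<U_i .$$
Over the waiting steps $i\le i(y)$, these intervals partition $[0,U_{i(y)})$. So by Lemma 6(a) this step exists and satisfies $i\le i(y)$.

**Lemma 7** *Levels with no spare job are charged only to short steps. Those charged to a short step $i$ have measure at most $\ell_i-f_i/2$.*

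**Proof:** For such a level, $h_i\in S(y)$ by Lemma 6(a). Hence $f_i/2\le y/3\le\varphi(y)<b_i$, and the step is short. The values $\varphi(y)$ lie both in $[f_i/2,b_i)$ and in an interval of length $d_i$. By Lemma 4, $\varphi$ is strictly increasing on these levels. Their measure is thus at most $\min\{b_i-f_i/2,\ d_i\}=\ell_i-f_i/2$. □

**Lemma 8** *The levels that have a spare job and are charged to a short step $i$ have measure at most $b_i-\ell_i$.*

**Proof:** Scale time so that $b_i=1$, and write $\ell=\ell_i\in[\frac12,1]$. Classify each of these levels by the spare job that SRPT completes first. Let the nonempty classes be $Y_1,\dots,Y_q$, with distinct jobs $j_1,\dots,j_q$. We may assume $q\ge1$.

Since $S$, $G$, $m$ and $i(\cdot)$ are right-continuous step functions, each $Y_a$ is a finite union of intervals and has a least element $y_a$. Number the classes so that $y_1<\dots<y_q$. Let $z_a$ be the measure of $Y_a$, and let $\pi_a=\min\{p_{j_a},\ell\}$.

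If $y<y'$ both lie in $Y_a$, then every job of $S(y')\setminus S(y)$ completes before $j_a$, and so is not spare at $y$. By Lemma 4, $\varphi$ is strictly increasing on $Y_a$. Lemma 6(d) now gives
$$z_a\le1-\ell+\pi_a-\varphi(y_a). \tag{6}$$

Put $V=p(S(y_1))$. By Lemma 6(c), $V\ge\ell$. The set $G(y_a)$ contains $S(y_1)$ and the jobs $j_1,\dots,j_a$, none of which lies in $S(y_1)$. By (3),
$$\varphi(y_a)\ge(V+\pi_1+\dots+\pi_a)/2. \tag{7}$$
For $a=1$, (6) and (7) give $z_1\le1-\ell+(\pi_1-V)/2\le1-\ell$. This settles the case $q=1$.

By Lemma 6(b), $y_1\ge\frac32$, so $\varphi(y_1)\ge\frac32-V$. Substituting in (6) gives
$$V+\pi_1\ge\ell+\tfrac12+z_1 .$$
For $a\ge2$ we combine this with (6) and (7) to obtain
$$z_a\le\Bigl(\frac34-\frac{3\ell}2\Bigr)+\frac{\pi_a-z_1-(\pi_2+\dots+\pi_{a-1})}2 .$$
The first term is at most 0, so $z_a\le(\pi_a-\pi_{a-1})/2$ for $a\ge3$. Keeping the full bound for $a=2$ and telescoping,
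$$\sum_{a=1}^qz_a\le\frac{z_1}2+\frac34-\frac{3\ell}2+\frac{\pi_q}2\le\frac54-\frac{3\ell}2\le1-\ell .$$
The last two steps use $z_1\le1-\ell$, $\pi_q\le\ell$ and $\ell\ge\frac12$. □

**Theorem 6** *On every instance,* Look-Ahead-$\frac12$ *runs in $O(n\log n)$ time and satisfies*
$$\sum_{k=1}^Kf_k\le\frac32\sum_{k=1}^Kc_k\qquad\text{for all }K\le n .$$
*In particular, the gap is at most $3/2$.*

**Proof:** By the definitions of $S(y)$ and $m(y)$,
$$\sum_{k\le K}\Bigl(\kappa_k-\frac32c_k\Bigr)=\int_0^\infty\bigl(\min\{|S(y)|,K\}-\min\{m(y),K\}\bigr)\,dy .$$
By Theorem 3 the integrand is at most 1, and it is positive only at lost levels with $m(y)<K$. By Lemmas 6(b) and 7, each such level is charged to a short step $i\le m(y)<K$. By Lemmas 7 and 8 and equation (4), the measure charged to step $i$ is at most $\kappa_i-f_i$. The integral is therefore at most $\sum_{k\le K}(\kappa_k-f_k)$, and the theorem follows. □

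The analysis of the algorithm is tight. Given a unit job at time 0 and many jobs of length 0 released just after $2/3$, it completes all of them at time 1. The simultaneous guarantee of Theorem 6 also leaves little room for any other algorithm.

**Theorem 7** *There is an instance on which every non-preemptive schedule has, for some $K$, a sum of its first $K$ completion times greater than $1.458\sum_{k\le K}c_k$.*

**Proof:** Release two jobs of length 73 at time 0, and jobs of length 0 at times 50 and 80. Then $(c_1,\dots,c_4)=(50,73,80,146)$. Let the first long job start at $\sigma$.

1. If $\sigma<50$, the ratio for $K=1$ is at least $73/50$.
2. If $50\le\sigma<80$, the ratio for $K=3$ is at least $(50+123+123)/203=296/203$.
3. If $\sigma\ge80$, the ratio for $K=4$ is at least $(50+80+153+226)/349=509/349$.

All three fractions exceed $1.458$. □

## 5 Conclusions

For unweighted jobs on one machine, the factor $e/(e-1)$ of [3] against the preemptive optimum can be lowered to $3/2$, but not below $167/120$. We have not closed this interval, and we conjecture that $167/120$ is the true value. By Theorem 2, a counterexample must preempt at least two jobs, and by Theorem 5 its ratio $Z/M$ is bounded by a constant. By Theorem 7, a proof of the conjecture cannot keep every initial sum of completion times within the same factor. It must let savings on later jobs pay for losses on earlier ones.
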